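# A Short Proof of Non-Informative Counterfactual Bounds for Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Melnychuk, Frauen and Feuerriegel showed that smoothness of a Markovian structural causal model does not yield informative bounds on the expected counterfactual outcome. Their theorem concerns a binary treatment, a continuous outcome with compact support and finite density, and latent noise of dimension at least two. We give a short, elementary proof under the same assumptions. The posterior of the noise lives on a null set, so it meets only a vanishing fraction of the cells of a fine grid. We permute these cells into a region where the counterfactual outcome is near a prescribed value, and we smooth the permutation with explicit rotations. Separately, an example with uniform outcomes shows that a positive upper bound on the curvature of the level sets does not by itself make the bounds informative.

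## 1 Introduction

A patient received treatment $a'$ and had outcome $y'$. What outcome should we expect, had the same patient received the other treatment $a$? Melnychuk, Frauen and Feuerriegel [1] call this query, $\mathbb E(Y_a\mid a',y')$, the *expected counterfactual outcome of [un]treated* (ECOU [ECOT]).

The query is identified if the outcome is a strictly increasing function of scalar noise [3]. Theorem 1 of [1] describes the opposite extreme. For a continuous, compactly supported outcome with finite density and noise of dimension $d\ge2$, the sharp bounds are the endpoints of the support, even among $C^\infty$ structural causal models (SCMs).

The construction in [1] bends a bundle of counterfactual level sets around the factual level set. The bent sets must assemble into a smooth function that still has exactly the observed distribution. In this paper, we avoid both tasks. We take the SCM supplied by the hypothesis and compose its counterfactual function with a smooth volume-preserving map, which automatically keeps the smoothness and the distribution. A counting argument finds a suitable map.

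Our **contributions** are the following:

1. We prove the non-informativeness theorem of [1] from one explicit rotation, a count of grid cells, and bounded convergence. The same argument covers every $d\ge2$ and every class $C^k$ with $1\le k\le\infty$.
2. We show that, for uniform outcomes, the bounds remain non-informative when the curvature of the level sets is bounded by any $\kappa>0$. This example is independent of the main proof.

## 2 Related Work

**(1) Counterfactual non-identifiability.** The problem and the theorem are due to [1]. The idea of transforming the noise in only one treatment arm appears in Nasr-Esfahany and Kıcıman [4], who rotate Gaussian noise to show that point identification fails. Braun, Daoud and Peña [5] study diffeomorphic mechanisms $\mathbb R^d\to\mathbb R^d$ with $d\ge2$. For smooth positive densities and no covariate heterogeneity, they show that every counterfactual value is possible. Their posterior is a single point, whereas ours is spread over a level set.

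**(2) Measure-preserving maps.** Our tools are classical. Smooth approximation of permutations of cells is used by Anosov and Katok [6], Shnirelman [7], and Brenier and Gangbo [8]. We borrow the reduction to exchanges of neighboring cubes from this literature, especially [8]. Rotations by a radius-dependent angle appear in Hyvärinen and Pajunen [9], and rotations in Gaussian coordinates in Locatello et al. [10]. Lemma 1 combines these last two devices, and we prove it in full.

**Research gap.** Approximation in $L^p$ of Lebesgue measure, as in [8], says nothing about a posterior carried by a null set. We therefore use approximation at every point, and we exploit the fact that the set is null to find room for it in the target region. We know of no earlier proof of the theorem other than that of [1]. Our comparison with it rests on the description in the main text of [1], rather than a line-by-line comparison with its appendix.

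## 3 Partial Identification of the Expected Counterfactual Outcome

This section sets up the problem and states the results. The proofs are in Appendix A.

### 3.1 Preliminaries

**Notation.** Let $\Omega=(0,1)^d$. We write $\lambda$ for Lebesgue measure (volume), $\mathcal H^{d-1}$ for Hausdorff measure, and $\Phi$ for the standard normal CDF. A continuous distribution is one without atoms. Throughout, $\{a,a'\}=\{0,1\}$.

**Definition 1** (Bivariate Markovian SCMs [1]). The class $\mathfrak B(C^k,d)$ consists of the SCMs with a binary treatment $A\sim\mathrm{Bern}(p_A)$, $0<p_A<1$, and a real outcome $Y=f_Y(A,U_Y)$. The noise $U_Y$ is uniform on the unit cube and independent of $A$. Both $f_Y(0,\cdot)$ and $f_Y(1,\cdot)$ are $C^k$ on $\Omega$.

**The query.** Let $k\ge1$ and $E(y,a)=\{x\in\Omega:f_Y(a,x)=y\}$. The identification problem in [1] is posed in terms of the density

$$
p^{\mathcal M}(y\mid a)=\int_{E(y,a)}\frac{\mathrm d\mathcal H^{d-1}(x)}{\|\nabla f_Y(a,x)\|_2} \tag{1}
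$$

and the ECOU [ECOT]

$$
Q^{\mathcal M}_{a'\to a}(y')=\int f_Y(a,x)\,\mathrm d\nu(x),\qquad
\mathrm d\nu(x)=\frac{\mathbf 1_{E(y',a')}(x)\,\mathrm d\mathcal H^{d-1}(x)}{p^{\mathcal M}(y'\mid a')\,\|\nabla f_Y(a',x)\|_2}. \tag{2}
$$

The query is defined when $0<p^{\mathcal M}(y'\mid a')<\infty$. We use these formulas only as definitions. All the main proof needs from them is that **the posterior $\nu$ is a probability measure on $E(y',a')$ that does not depend on the counterfactual function $f_Y(a,\cdot)$.**

### 3.2 Non-Identifiability by Rearranging the Noise

**Example 1** (Moving a column to a row). Let $d=2$, $f_Y(a',x)=x_1$, $f_Y(a,x)=x_2$ and $y'=1/2$. The posterior is uniform on a vertical segment, and the query equals $1/2$.

Cut the square into $n^2$ equal cells, with $n$ odd. Let $S$ permute the cells by translations so that the middle column goes to the bottom row. Then $f_Y(a,S(U_Y))$ is still uniform, but its posterior mean is at most $1/n$.

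The map $S$ is discontinuous. To smooth such rearrangements, we build them from a single kind of move.

**Definition 2** (Half-turn). Let $B\subseteq\Omega$ be an open axis-parallel box with center $b$, and let $i\ne j$. The associated *half-turn* replaces $(x_i,x_j)$ by $(2b_i-x_i,\,2b_j-x_j)$ for $x\in B$. It fixes every point of $\Omega\setminus B$.

### 3.3 Non-Informative Bounds

**Lemma 1** (Smoothing half-turns). *Let $S$ be a finite composition of half-turns. There are volume-preserving $C^\infty$ diffeomorphisms $T_1,T_2,\dots$ of $\Omega$, each equal to the identity outside a compact subset of $\Omega$, such that for every $x\in\Omega$,*

$$
T_m(x)=S(x)\quad\text{for all sufficiently large }m.
$$

**Definition 3** (Ignorance interval [1]). An SCM in $\mathfrak B(C^k,d)$ is *compatible* if it induces the given distributions $\mathbb P(Y\mid0)$ and $\mathbb P(Y\mid1)$ and its query at $y'$ is defined. The bounds $\underline{Q_{a'\to a}(y')}$ and $\overline{Q_{a'\to a}(y')}$ are the infimum and supremum of (2) over compatible SCMs.

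**Theorem 1** (Non-informative bounds). *Let $d\ge2$ and $1\le k\le\infty$. Suppose that the observational distributions are continuous and induced by some $\mathcal M_0\in\mathfrak B(C^k,d)$, and that $\mathbb P(Y\mid a)$ has compact support $[l_a,u_a]$. Let $y'$ be a factual outcome at which the query is defined, that is, $0<p^{\mathcal M_0}(y'\mid a')<\infty$. Then*

$$
\underline{Q_{a'\to a}(y')}=l_a\qquad\text{and}\qquad\overline{Q_{a'\to a}(y')}=u_a.
$$

The case $k=\infty$ is Theorem 1 of [1]. Positivity of the density at $y'$ is implicit there, since (2) divides by it. It is also automatic in the interior of the factual support (Appendix B).

The proof follows Example 1. Few cells meet the factual level set, while a fixed fraction of the cells lie where the counterfactual function is near any chosen value in its support. Half-turns move the former cells onto the latter, and Lemma 1 makes the move smooth.

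## 4 Bounded Curvature

As a remedy, the authors of [1] propose the Curvature Sensitivity Model. In the form given in their presentation [2], it bounds the absolute curvature of all level sets by $\kappa$, and their Theorem 2 asserts that this gives informative bounds. The next result shows that, for $\kappa>0$, this assertion needs a further hypothesis.

**Proposition 1** (Non-informative bounds with small curvature). *Let $d\ge2$, $\kappa>0$ and $y',q\in(0,1)$. There is an SCM $\mathcal M\in\mathfrak B(C^\infty,d)$ such that:*

1. *both observational distributions are uniform on $[0,1]$;*
2. *all principal curvatures of the level sets of both functions are at most $\kappa$ in absolute value;*
3. *$Q^{\mathcal M}_{a'\to a}(y')=q$.*

Curvature controls the shape of each level set. The posterior (2) also depends on the spacing between neighboring level sets, which can be very uneven even when they are almost flat.

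## 5 Discussion

The proof of Theorem 1 uses only two geometric facts: the factual level set is closed in $\Omega$ and null, and the target region is open and nonempty. It never parametrizes a level set or evaluates a Hausdorff integral. It also avoids quantile functions, which need not be smooth under the hypotheses. For example, the quantile function of a sum of two independent uniform variables on $[0,1]$ is not $C^2$.

Proposition 1 concerns a curvature bound alone. It makes no claim about $\kappa=0$ or about models that also restrict the gradients.

## A Proofs

### A.1 Non-Informative Bounds

**Proof of Lemma 1.** If $T_m$ works for $S$ and $T'_m$ works for $S'$, then for each $x$ and all large $m$,

$$
T_m(T'_m(x))=T_m(S'(x))=S(S'(x)).
$$

It therefore suffices to treat one half-turn, on a box $B$ with center $b$ and side lengths $s_1,\dots,s_d$. The diffeomorphism

$$
G:B\to\mathbb R^d,\qquad G(x)_r=\Phi^{-1}\Big(\frac12+\frac{x_r-b_r}{s_r}\Big),
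$$

sends the uniform distribution to the standard Gaussian. By the symmetry of $\Phi$, it turns the half-turn into the rotation by $\pi$ in the $(i,j)$-plane.

Fix a smooth function $\theta$ equal to $\pi$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $R_m$ rotate each $z\in\mathbb R^d$ in that plane by the angle $\theta(\|z\|_2^2-m)$. This is a smooth diffeomorphism, whose inverse uses the opposite angle. It rotates each sphere about the origin rigidly, so it preserves the Gaussian distribution.

Hence $T_m=G^{-1}\circ R_m\circ G$ preserves volume on $B$. It is the identity outside the compact set $\{x\in B:\|G(x)\|_2^2\le m+1\}$, so it extends smoothly to $\Omega$ by the identity. It agrees with the half-turn outside $B$, and at $x\in B$ as soon as $m\ge\|G(x)\|_2^2$. ∎

**Proof of Theorem 1.** In any compatible SCM, the set $\{x\in\Omega:f_Y(a,x)\notin[l_a,u_a]\}$ is open and null, hence empty. So the query always lies in $[l_a,u_a]$.

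Now take $g=f_Y(a,\cdot)$, $E=E(y',a')$ and $\nu$ from $\mathcal M_0$. Fix $c\in[l_a,u_a]$ and $\varepsilon>0$, and put

$$
V=\{x\in\Omega:|g(x)-c|<\varepsilon\}.
$$

This set is open, and it is nonempty because $c$ is in the support. The grid of mesh $1/n$ splits $\Omega$ into $n^d$ open cubes, called *cells*, and the walls $W_n=\{x\in\Omega:nx_i\in\mathbb Z\text{ for some }i\}$.

*Step 1: Choose the grid.* The set $E\cup\partial\Omega$ is compact. It is null because $\mathbb P(Y\mid a')$ has no atom at $y'$. The cells meeting $E$ lie within distance $\sqrt d/n$ of this set, so their total volume tends to $0$. Since $V$ contains a ball, the total volume of the cells inside $V$ is bounded away from $0$ for large $n$. Thus, for all large $n$, more cells lie inside $V$ than meet $E$.

A number in $(0,1)$ is a multiple of $1/n$ for at most one prime $n$. Each point therefore lies in $W_n$ for at most $d$ primes, which gives $\sum_{n\text{ prime}}\nu(W_n)\le d$. Fix a prime $n$ so large that the preceding count holds and $\nu(W_n)<\varepsilon$.

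*Step 2: Permute the cells.* By the count, some permutation of the cells sends every cell meeting $E$ to a cell inside $V$.

Two cells adjacent in direction $i$ form a box together with their common face. Choose $j\ne i$, which is possible because $d\ge2$. The corresponding half-turn exchanges the two cells and fixes all others. Since the grid is connected, these transpositions generate all permutations of the cells. Hence some finite composition $S$ of half-turns satisfies

$$
S(E\setminus W_n)\subseteq V. \tag{3}
$$

*Step 3: Smooth the permutation.* Take $T_m$ from Lemma 1, and obtain $\mathcal M_m$ from $\mathcal M_0$ by replacing $g$ with $g\circ T_m$. This function is $C^k$ and has the same distribution as $g$. The factual function is unchanged, so $\mathcal M_m$ is compatible and has the same posterior $\nu$. Bounded convergence and (3) give

$$
\lim_{m\to\infty}\big|Q^{\mathcal M_m}_{a'\to a}(y')-c\big|
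=\Big|\int_E(g\circ S-c)\,\mathrm d\nu\Big|
\le\varepsilon+(u_a-l_a)\,\nu(W_n)
\le(1+u_a-l_a)\,\varepsilon.
$$

Since $\varepsilon$ is arbitrary, the choices $c=l_a$ and $c=u_a$ prove the theorem. ∎

### A.2 Bounded Curvature

**Proof of Proposition 1.** Choose a smooth positive probability density $w$ on $[0,1]$ with mean $q$, for example $w(s)\propto e^{\beta s}$ with suitable $\beta$. Let $L=\max w\ge1$. Choose a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ with

$$
\psi(0)=0,\qquad\psi'(0)=1,\qquad-1/L\le\psi'\le1.
$$

To obtain one, let $\psi'$ be an even bump with shallow negative tails and total integral zero, and integrate from $0$. For $\eta>0$, define on $[0,1]^2$

$$
h(y,s)=y+\eta\,\psi\Big(\frac{y-y'}{\eta}\Big)\,\big(w(s)-1\big).
$$

The derivative $\partial_yh=1+\psi'\cdot(w-1)$ is positive. Indeed, it is a convex combination of $1$ and $w$ where $\psi'\ge0$, and it is at least $1-(L-1)/L$ elsewhere. For small $\eta$, we also have $h(0,s)=0$ and $h(1,s)=1$. By the implicit function theorem, the equation $h(f(x),x_2)=x_1$ then defines a smooth $f:\Omega\to(0,1)$. Set

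$$
f_Y(a',x)=f(x),\qquad f_Y(a,x)=x_2.
$$

*Distributions.* The coordinate $x_2$ is uniform. So is $f$, because $\lambda\{f\le y\}=\int_0^1h(y,s)\,\mathrm ds=y$.

*Curvature.* The level sets of $x_2$ are flat. Those of $f$ are the graphs $x_1=h(y,x_2)$. At each point, such a graph has at most one nonzero principal curvature, of absolute value

$$
\frac{|\partial_s^2h|}{(1+(\partial_sh)^2)^{3/2}}\le\eta\,\|\psi\|_\infty\|w''\|_\infty.
$$

This is at most $\kappa$ for small $\eta$.

*Query.* We have $h(y',s)=y'$ and $\partial_yh(y',s)=w(s)$. The factual level set is therefore $\{x_1=y'\}$, and $\|\nabla f\|_2=1/w(x_2)$ on it. Equations (1) and (2) give $p^{\mathcal M}(y'\mid a')=1$ and

$$
Q^{\mathcal M}_{a'\to a}(y')=\int_0^1s\,w(s)\,\mathrm ds=q.\qquad∎
$$

## B Conventions

These remarks check that Theorem 1 matches the formulation in [1]. They are not used in its proof.

**Positivity of the density.** Let $f=f_Y(a',\cdot)$, and let $y'$ be interior to the factual support. There are two balls of equal radius in $\Omega$ on which $f<y'$ and $f>y'$, respectively. Each segment joining corresponding points of these balls meets $E(y',a')$. An orthogonal projection of the level set thus contains a $(d-1)$-dimensional ball. So the level set has positive $\mathcal H^{d-1}$-measure, and (1) is positive.

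At an endpoint of the support, every point of the level set is critical. Then (1) is $0$ or $\infty$, and the query is undefined.

**Equality of densities.** Our SCMs also preserve the value of (1) at every $y$. Each $T=T_m$ is bi-Lipschitz and maps the critical points of $g\circ T$ onto those of $g$. The critical parts of corresponding level sets therefore contribute equally, either $0$ or $\infty$. On the regular part, with unit normal $N$, the map $T$ multiplies surface measure by

$$
|\det DT|\,\|DT^{-\top}N\|_2=\frac{\|(\nabla g)\circ T\|_2}{\|\nabla(g\circ T)\|_2}.
$$

This factor cancels the change in the integrand of (1).

**The boundary of the cube.** Level sets in [1] are written as subsets of $[0,1]^d$, but smoothness is imposed only on $\Omega$. We have integrated over $\Omega$, where the gradient is defined. If one lets $\nu$ charge the boundary, set the new counterfactual function equal to $c$ there. This changes neither its class nor its distribution, and the estimate in Step 3 still holds.
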